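\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A Short Proof of the Convergence Rate for Low-Rank Structured Prediction of Instantaneous Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Structural Intraday-volatility Prediction (SIP) procedure of Choi and Kim (2025) forecasts volatility over the rest of a trading day by completing a noisy low-rank matrix.
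Its uniform convergence rate was obtained from separate rates for singular values and for the entries of singular vectors.
We give a short proof that needs neither.
After a change of basis, the predictor is a product of three $r$-dimensional factors, where $r$ is the rank, and the noise in each factor is bounded directly from the assumptions.
The proof requires no gaps between the nonzero singular values and drops several dependence conditions.
We also make explicit the sense in which the original pervasiveness and sub-Gaussian conditions must be read, and we determine what happens when the latter hold only marginally.
\end{abstract}

\section{Introduction}

Recovering a missing block of a noisy low-rank matrix is a recurring problem in statistics and econometrics.
For example, Cai, Cai, and Zhang (2016) proposed a spectral estimator of such a block, while Bai and Ng (2021) and Yan and Wainwright (2024) developed entrywise inference for related estimators in panel data.
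Recently, Choi and Kim (2025), hereafter CK, brought this idea to high-frequency finance.
They arranged instantaneous volatilities by day and time of day, and treated the remainder of the current day as the missing block.
Their SIP predictor has the form of the known-rank estimator of Cai, Cai, and Zhang (2016).
Their main result, Theorem 3.1, bounds its error uniformly over the remaining time points, allowing for both dependent noise and estimated volatilities.

The only proof of this theorem that we know of is the original one, and it is long.
It derives rates for the singular values of two data blocks.
It then obtains entrywise rates for four singular vector matrices from the $\ell_\infty$ perturbation theorem of Fan, Wang, and Zhong (2018), and finally expands the matrix inverted by the predictor term by term.
However, the predictor depends on the singular vectors only through two subspaces, so none of these individual rates is needed.

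This paper proves the theorem from that observation, in three steps.
First, we choose bases of the two subspaces in which the signal passes through the predictor without error, which gives the exact formula \eqref{key}.
Second, the eigenvector equation shows that these bases are close to least squares weights in operator norm.
Third, we bound the weighted averages of the noise.
For the model noise $E=\Sigma-A$, where $A$ is the low-rank part of the volatility matrix $\Sigma$, this follows from the assumed concentration of Gram matrices and the identity
$$
A^\top E=(\Sigma^\top\Sigma-A^\top A)-E^\top\Sigma .
$$
For the estimation error, second moments and union bounds suffice.
The only perturbation result that we quote is Weyl's inequality.
We obtain the rate of CK for every fixed rank and under their growth conditions, so the observed fraction of the day may tend to zero.
Two of their conditions are stated here in the form in which their proof uses them, since the theorem fails under a literal reading (Remarks \ref{reading} and \ref{example}).

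Several ingredients have precedents.
Without noise, \eqref{key} is the classical identity behind CUR decompositions (see Hamm and Huang, 2021).
Bai and Ng (2020) simplified the theory of factor models by combining the eigenvector equation with well-chosen rotations, and our change of basis corresponds to one of theirs.
The view of factor estimation as averaging with nondegenerate weights appears in Fan and Liao (2022), and the first half of the proof of Lemma \ref{weights} is a simple case of the argument of Davis and Kahan (1970).
Our contribution is to combine these ideas with direct noise bounds under the assumptions of CK.

Section \ref{setup} recalls the model and the predictor and derives the exact formula.
Section \ref{asymp} states the assumptions and results, and Section \ref{conclusion} concludes.
The proofs are in Appendix \ref{proofs}.

\section{Model Setup and Estimation Procedure}\label{setup}

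For a matrix $M$, we write $\|M\|$, $\|M\|_1$, and $\|M\|_{\max}$ for its operator norm, largest absolute column sum, and largest absolute entry.
Its $k$th largest singular value is $s_k(M)$, its $j$th column is $M_{\cdot j}$, and its pseudoinverse is $M^\dagger$.
Thus $M^\dagger=(M^\top M)^{-1}M^\top$ when $M$ has full column rank.
The notation $a\lesssim b$ means that $a\le\xi b$ with probability tending to one, where $\xi=O_P(1)$ does not depend on any free index or argument.
We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $C$ denotes a constant that may change from line to line.

\subsection{A Model Setup}

Let $c_{i,j}$ be the instantaneous variance of a log price on day $i\le D$ at intraday time $t_j$, $j\le n$.
The model of CK is
$$
\Sigma=(c_{i,j})_{D\times n}=A+E,\qquad A=U\Lambda V^\top,
$$
where $U=(u_{i,k})$ and $V$ have $r$ orthonormal columns, $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_r$, and $E=(e_{i,j})$ is noise.
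It is convenient to write
$$
A=FG^\top,\qquad F=\sqrt D\,U,\qquad G=V\Lambda/\sqrt D,
$$
and to denote the rows of $F$ and $G$ by $f_i^\top$ and $g_j^\top$.
Day $D$ is observed up to time $t_{n_1}$.
With $\FF_{D,n_1}$ the information available at that time, the model specifies the target as
\begin{equation}\label{target}
\EE[c_{D,j}\mid\FF_{D,n_1}]=f_D^\top g_j,\qquad n_1<j\le n.
\end{equation}

We split each $D\times n$ matrix $M$ after row $D-1$ and column $n_1$:
$$
M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix},\qquad
M_{1\bullet}=\begin{bmatrix}M_{11}&M_{12}\end{bmatrix},\qquad
M_{\bullet1}=\begin{bmatrix}M_{11}\\M_{21}\end{bmatrix}.
$$
Let $F_1$ consist of the first $D-1$ rows of $F$, and $G_1$ of the first $n_1$ rows of $G$.
Then $A_{1\bullet}=F_1G^\top$ and $A_{\bullet1}=FG_1^\top$.

\subsection{Structural Intraday-volatility Prediction}

Outside the block $\Sigma_{22}$, estimates $\hat\Sigma=(\hat c_{i,j})$ are computed from $m$ prices per day.
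Let $\hat U$ contain $r$ leading left singular vectors of $\hat\Sigma_{1\bullet}$, and let $\hat V$ contain $r$ leading right singular vectors of $\hat\Sigma_{\bullet1}$.
The SIP predictor is
$$
(\tilde c_{D,n_1+1},\dots,\tilde c_{D,n})
=\hat\Sigma_{21}\hat V(\hat U^\top\hat\Sigma_{11}\hat V)^{-1}\hat U^\top\hat\Sigma_{12}.
$$

This expression does not change if $\hat U^\top$ and $\hat V^\top$ are multiplied on the left by invertible $r\times r$ matrices.
Whenever the inverses exist, we may therefore replace them by
$$
L=(\hat U^\top F_1)^{-1}\hat U^\top\qquad\text{and}\qquad R=(\hat V^\top G_1)^{-1}\hat V^\top,
$$
which satisfy $LF_1=RG_1=I_r$.
Let $Z=\hat\Sigma-A$ on the observed blocks, and let $z_j$ be the $j$th column of $Z_{1\bullet}$.
Substituting $\hat\Sigma=FG^\top+Z$ gives
\begin{equation}\label{key}
\tilde c_{D,j}=(f_D+RZ_{21}^\top)^\top\,(I_r+LZ_{11}R^\top)^{-1}\,(g_j+Lz_j),\qquad n_1<j\le n.
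\end{equation}
In view of \eqref{target}, it is enough to bound the three noise terms in \eqref{key}.

\section{Asymptotic Properties}\label{asymp}

We work under the following conditions, numbered as in Assumption 3.1 of CK.
Let $\Omega_j^{\mathrm c}$ and $\Omega_i^{\mathrm r}$ be the covariance matrices of the $j$th column and the $i$th row of $E$.

\begin{assum}\label{assum}~
\begin{itemize}
\item[(i)] $\lambda_1\asymp\lambda_r\asymp\sqrt{nD}$ and $s_r(A_{\bullet1})\asymp\sqrt{n_1D}$.

\item[(ii)] $U$ and $V$ are nonrandom, with $\|U\|_{\max}\le C/\sqrt D$ and $\|V\|_{\max}\le C/\sqrt n$.

\item[(iii)] $\EE c_{i,j}^2\le C$ and $\hat c_{i,j}-c_{i,j}=\upsilon_{i,j}+\varsigma_{i,j}$, where the $\upsilon_{i,j}$, in chronological order, are martingale differences, and the $\varsigma_{i,j}$ are bias terms with rate $\rho_m\to0$.
Both are sub-Gaussian: for a constant $K$, each of the arrays $\alpha_{i,j}=m^{1/8}\upsilon_{i,j}$ and $\alpha_{i,j}=\rho_m^{-1}\varsigma_{i,j}$ satisfies
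\begin{equation}\label{subg}
\EE\big[\exp(\alpha_{i,j}^2/K^2)\mid\alpha_{1,j},\dots,\alpha_{i-1,j}\big]\le2 .
\end{equation}

\item[(iv)] The matrices $\Gamma=\Sigma_{\bullet1}\Sigma_{\bullet1}^\top-A_{\bullet1}A_{\bullet1}^\top$ and $\Delta=\Sigma^\top\Sigma-A^\top A$ satisfy
$$
\Big\|\Gamma-\sum_{j=1}^{n_1}\Omega_j^{\mathrm c}\Big\|_{\max}\lesssim\sqrt{n_1\log D},\qquad
\Big\|\Delta-\sum_{i=1}^{D}\Omega_i^{\mathrm r}\Big\|_{\max}\lesssim\sqrt{D\log n}.
$$

\item[(v)] $\max_j\|\Omega_j^{\mathrm c}\|_1\le C\varphi_D$, $\max_i\|\Omega_i^{\mathrm r}\|_1\le C\varphi_n$, and $\|E\|\lesssim\max(\sqrt D,\sqrt n)$.
\end{itemize}
\end{assum}

\begin{remark}\label{reading}
Parts (ii), (iv), and (v) are those of CK.
We do not need their part (vi), their cross-moment conditions on $c_{i,j}$ and $\upsilon_{i,j}$, or the sub-Gaussianity of $c_{i,j}$.
Parts (i) and (iii) call for comment.

CK print (i) as an $O_P(\sqrt{nD})$ bound on the gaps between singular values.
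An upper bound alone would not even ensure that $A_{11}$ has rank $r$.
They describe the condition as pervasiveness, and the proof of their Lemma A.2 uses exact orders, including $s_k(A_{\bullet1})\asymp\sqrt{n_1D}$.
We keep these orders and allow repeated singular values.

CK print the sub-Gaussian bound in (iii) without conditioning.
Their proof of Lemma A.2 then applies Freedman-type and Bernstein inequalities to sums involving $\upsilon_{i,j}$ and $\varsigma_{i,j}$, and such inequalities require independence or tail bounds given the past.
Condition \eqref{subg} covers both readings.
It also holds for bounded $\alpha_{i,j}$, and it does not require the bias to be centered.
Proposition \ref{marginal} treats the unconditional reading.
\end{remark}

The next theorem is Theorem 3.1 of CK.
Its rate is
$$
\delta=\rho_m+\frac1{m^{1/4}}+\frac{\varphi_D}{D}+\sqrt{\frac{\log D}{n_1}}+\frac{\varphi_n}{n_1}+\sqrt{\frac{\log n}{D}}.
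$$

\begin{thm}\label{main}
Let Assumption \ref{assum} hold with $r$ fixed, and let $D,n_1,n,m\to\infty$ in such a way that $\log D=o(n_1)$, $\log n=o(D)$, $\varphi_D\sqrt{n_1}\le D$, and $\varphi_n\sqrt D\le n_1$.
Then the SIP predictor is well defined with probability tending to one, and
\begin{equation}\label{rate}
\max_{n_1<j\le n}\big|\tilde c_{D,j}-\EE[c_{D,j}\mid\FF_{D,n_1}]\big|=O_P(\delta).
\end{equation}
\end{thm}

The growth conditions serve only to give $\delta\to0$.
The conditioning in \eqref{subg} is used only to take the maximum over $j$.
Without it, the same proof isolates the part of the bias that is passed on to the forecast, namely
$$
b_j=A_{21}A_{11}^\dagger(\varsigma_{1,j},\dots,\varsigma_{D-1,j})^\top .
$$

\begin{prop}\label{marginal}
In Theorem \ref{main}, replace \eqref{subg} by $\EE\exp(\alpha_{i,j}^2/K^2)\le2$, and put $\ell=1+(m^{-1/8}+\rho_m)\sqrt{\log n}$.
Then
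$$
\max_{n_1<j\le n}\big|\tilde c_{D,j}-\EE[c_{D,j}\mid\FF_{D,n_1}]-b_j\big|=O_P(\delta\ell),\qquad
\max_{n_1<j\le n}|b_j|=O_P(\rho_m\sqrt{\log n}).
$$
\end{prop}

\begin{remark}\label{example}
In the setting of CK, there are fewer grid points than prices ($n\le m$) and $\rho_m=O(m^{-1/8})$, so $\ell$ is bounded.
Under the unconditional reading, \eqref{rate} then holds \emph{if and only if} $\max_{j>n_1}|b_j|=O_P(\delta)$.
This is automatic for the bias rate $\rho_m=m^{-1/2}$ that CK give as typical.

It is not automatic in general.
Take $r=1$, $c_{i,j}=1$, $E=0$, $\upsilon_{i,j}=0$, and $\varsigma_{i,j}=\rho_m\gamma_j$, where $\gamma_j=0$ for $j\le n_1$ and the other $\gamma_j$ are independent standard normal variables.
Both data blocks have rank one, and $\tilde c_{D,j}=1+\rho_m\gamma_j$ exactly.
With $D=n=m=2n_1$, $\varphi_D=\varphi_n=1$, and $\rho_m=m^{-1/4}$, the maximal error is of order $m^{-1/4}\sqrt{\log m}$, whereas $\delta\asymp m^{-1/4}$.
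Thus the conditioning in \eqref{subg} cannot simply be deleted from Theorem \ref{main}.
\end{remark}

\section{Conclusion}\label{conclusion}

The uniform rate of the SIP predictor follows from its invariance under changes of basis, an operator norm bound on the resulting weights, and bounds on averages of the noise.
Entrywise control of singular vectors is unnecessary because the index $j$ enters \eqref{key} only through the linear term $g_j+Lz_j$.
The same formula identifies the weighted average of past biases that the forecast inherits.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bai, J. and S. Ng (2020): ``Simpler proofs for approximate factor models of large dimensions,'' arXiv:2008.00254.
\item Bai, J. and S. Ng (2021): ``Matrix completion, counterfactuals, and factor analysis of missing data,'' \emph{Journal of the American Statistical Association}, 116, 1746--1763.
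\item Cai, T., T. T. Cai, and A. Zhang (2016): ``Structured matrix completion with applications to genomic data integration,'' \emph{Journal of the American Statistical Association}, 111, 621--633.
\item Choi, S. H. and D. Kim (2025): ``Low-rank structured nonparametric prediction of instantaneous volatility,'' arXiv:2507.22173.
\item Davis, C. and W. M. Kahan (1970): ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM Journal on Numerical Analysis}, 7, 1--46.
\item Fan, J. and Y. Liao (2022): ``Learning latent factors from diversified projections and its applications to over-estimated and weak factors,'' \emph{Journal of the American Statistical Association}, 117, 909--924.
\item Fan, J., W. Wang, and Y. Zhong (2018): ``An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation,'' \emph{Journal of Machine Learning Research}, 18, 1--42.
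\item Hamm, K. and L. Huang (2021): ``Perturbations of CUR decompositions,'' \emph{SIAM Journal on Matrix Analysis and Applications}, 42, 351--375.
\item Rio, E. (2009): ``Moment inequalities for sums of dependent random variables under projective conditions,'' \emph{Journal of Theoretical Probability}, 22, 146--163.
\item Vershynin, R. (2018): \emph{High-Dimensional Probability}, Cambridge University Press.
\item Yan, Y. and M. J. Wainwright (2024): ``Entrywise inference for missing panel data: A simple and instance-optimal approach,'' arXiv:2401.13665.
\end{list}

\appendix
\section{Appendix}\label{proofs}

The conditions of Theorem \ref{main} give $\delta\to0$ and, eventually, $\delta\ge\max(D^{-1/2},n_1^{-1/2})$.
Assumption \ref{assum}(i)--(ii) gives $\max_i\|f_i\|+\max_j\|g_j\|\lesssim1$.
Moreover,
$$
F^\top F=DI_r,\qquad F_1^\top F_1=DI_r-f_Df_D^\top,\qquad G^\top G=\Lambda^2/D,\qquad s_r(G_1)=s_r(A_{\bullet1})/\sqrt D .
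$$
Hence all singular values of $F_1$, $G$, and $G_1$ are of exact order $\sqrt D$, $\sqrt n$, and $\sqrt{n_1}$, respectively.
We use these facts without further mention.

\subsection{Related Lemmas}

The first lemma is deterministic.
It will show that $L$ and $R$ are close to $F_1^\dagger$ and $G_1^\dagger$.

\begin{lem}\label{weights}
Let $B=PQ^\top$, where $P$ and $Q$ have $r$ columns and $s=s_r(B)>0$.
Let $W$ contain $r$ leading left singular vectors of $\hat B=B+Y$.
If $\eta=2\|YB^\top\|+\|Y\|^2\le s^2/4$, then $W^\top P$ is invertible and
$$
\|(W^\top P)^{-1}W^\top-P^\dagger\|\le4\eta s^{-2}\|P^\dagger\|.
$$
\end{lem}

\begin{proof}
We have $\|\hat B\hat B^\top-BB^\top\|\le\eta$ and $W^\top\hat B\hat B^\top=HW^\top$, where $H$ is diagonal with entries at least $s^2-\eta\ge s^2/2$ by Weyl's inequality.
The orthogonal projection $\Pi=I-PP^\dagger$ satisfies $B^\top\Pi=0$, so
$$
\|W^\top\Pi\|=\|H^{-1}W^\top(\hat B\hat B^\top-BB^\top)\Pi\|\le2\eta s^{-2}\le1/2 .
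$$
For every unit vector $x\in\mathbb R^r$, it follows that $1/2\le\|x^\top W^\top(I-\Pi)\|\le\|x^\top W^\top P\|\|P^\dagger\|$.
Thus $W^\top P$ is invertible and $\|(W^\top P)^{-1}\|\le2\|P^\dagger\|$.
Finally, $(W^\top P)^{-1}W^\top-P^\dagger=(W^\top P)^{-1}W^\top\Pi$.
\end{proof}

We next bound the noise.
Let $Z$ be any random matrix defined on the observed blocks, and let $z_j$ be the $j$th column of $Z_{1\bullet}$.
We call $Z$ \emph{negligible} if
\begin{align}
\|Z_{1\bullet}\|^2&\lesssim\delta nD, & \|Z_{1\bullet}G\|&\lesssim\delta n\sqrt D,\label{top}\\
\|Z_{\bullet1}\|^2&\lesssim\delta n_1D, & \|F^\top Z_{\bullet1}\|&\lesssim\delta D\sqrt{n_1},\label{left}\\
\|Z_{21}\|^2&\lesssim n_1, & \|Z_{21}G_1\|&\lesssim\delta n_1,\label{row}\\
\max_{j\le n}\|z_j\|^2&\lesssim D, & \max_{j\le n}\|F_1^\top z_j\|&\lesssim\delta D.\label{col}
\end{align}
A sum of two negligible matrices is negligible.

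\begin{lem}\label{model noise}
Under the conditions of Theorem \ref{main}, the matrix $E$ is negligible.
\end{lem}

\begin{proof}
By (v), $\|E\|\lesssim\delta\sqrt{nD}$, which gives \eqref{top}.
Let $\Delta_1$ be the leading $n_1\times n_1$ block of $\Delta$.
Summing the entrywise bounds of (iv) over a column and using (v), we get
$$
\|\Delta\|_1\lesssim\delta nD,\qquad\|\Delta_1\|_1\lesssim\delta n_1D,\qquad\|\Gamma\|_1\lesssim\delta n_1D.
$$

Consider \eqref{col}.
By the diagonal entries in (iv), uniformly in $j$,
$$
\|\Sigma_{\cdot j}\|^2=D\|g_j\|^2+w_j+o_P(D),\qquad w_j=\sum_{i=1}^D\Var(e_{i,j}).
$$
At a nonrandom index that maximizes $w_j$, the left side is $O_P(D)$ by Markov's inequality.
Hence $\max_jw_j\lesssim D$, so all columns of $\Sigma$ and of $E$ have norm $\lesssim\sqrt D$.
Now multiply the $j$th column of the identity $A^\top E=\Delta-E^\top\Sigma$ by $G^\top$:
$$
(G^\top G)F^\top E_{\cdot j}=G^\top\Delta_{\cdot j}-(EG)^\top\Sigma_{\cdot j}.
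$$
The right side has norm at most $\max_l\|g_l\|\,\|\Delta\|_1+\|E\|\|G\|\|\Sigma_{\cdot j}\|\lesssim\delta nD$.
Therefore
\begin{equation}\label{FE}
\max_{j\le n}\|F^\top E_{\cdot j}\|\lesssim\delta D.
\end{equation}
Deleting day $D$ changes $F^\top E_{\cdot j}$ by $f_De_{D,j}$, which has norm $\lesssim\sqrt D\le\delta D$.
This proves \eqref{col}.

The second bound in \eqref{left} follows from \eqref{FE}, since $E_{\bullet1}$ has $n_1$ columns.
For the first, the identity $E_{\bullet1}^\top E_{\bullet1}=\Delta_1-A_{\bullet1}^\top E_{\bullet1}-E_{\bullet1}^\top A_{\bullet1}$ and the symmetry of $\Delta_1$ give
$$
\|E_{\bullet1}\|^2\le\|\Delta_1\|_1+2\|G_1\|\|F^\top E_{\bullet1}\|\lesssim\delta n_1D.
$$

Finally, $\|\Sigma_{21}\|\lesssim\sqrt{n_1}$ by Markov's inequality, and so $\|E_{21}\|\lesssim\sqrt{n_1}$.
Multiplying the last column of $A_{\bullet1}E_{\bullet1}^\top=\Gamma-E_{\bullet1}\Sigma_{\bullet1}^\top$ by $F^\top$ gives
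$$
D\,G_1^\top E_{21}^\top=F^\top\Gamma_{\cdot D}-F^\top E_{\bullet1}\Sigma_{21}^\top .
$$
The right side has norm $\lesssim\|\Gamma\|_1+\|F^\top E_{\bullet1}\|\sqrt{n_1}\lesssim\delta n_1D$, which proves \eqref{row}.
\end{proof}

\begin{lem}\label{estimation noise}
Under the conditions of Theorem \ref{main}, the matrix $N=(\upsilon_{i,j}+\varsigma_{i,j})$ is negligible.
\end{lem}

\begin{proof}
Every entry of $N$ has second moment at most $C(m^{-1/4}+\rho_m^2)\le C\delta$.
Markov's inequality for the squared Frobenius norm gives the first bounds in \eqref{top}--\eqref{row}.
Martingale differences are uncorrelated, so a sum of $q\in\{n,D,n_1\}$ distinct entries of $N$ with bounded nonrandom weights has $L^2$ norm at most
$$
C(m^{-1/8}\sqrt q+\rho_mq)\le C\delta q.
$$
The entries of $F$ and $\sqrt n\,V$ are such weights, and $G=(\sqrt n\,V)(\Lambda/\sqrt{nD})$ with $\|\Lambda\|/\sqrt{nD}\lesssim1$.
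The second bounds in \eqref{top}--\eqref{row} thus follow from Markov's inequality in the same way.

For \eqref{col}, put $\upsilon_j=(\upsilon_{i,j})_{i<D}$ and $\varsigma_j=(\varsigma_{i,j})_{i<D}$.
Iterating \eqref{subg} gives $\EE\exp(\sum_{i<D}\alpha_{i,j}^2/K^2)\le2^D$, whence
$$
\mathbb P\Big(\max_{j\le n}\sum_{i<D}\alpha_{i,j}^2>K^2D\Big)\le n(2/e)^D\to0 .
$$
So $\|\upsilon_j\|\lesssim m^{-1/8}\sqrt D$, $\|\varsigma_j\|\lesssim\rho_m\sqrt D$, and $\|F_1^\top\varsigma_j\|\lesssim\rho_mD$, uniformly in $j$.

It remains to bound $F_1^\top\upsilon_j$.
A centered variable $\alpha$ with $\EE e^{\alpha^2/K^2}\le2$ satisfies $\EE e^{\tau\alpha}\le e^{CK^2\tau^2}$ for all real $\tau$ (Vershynin, 2018, Proposition 2.5.2).
Each $\upsilon_{i,j}$ is centered given the earlier entries of its column, so we may apply this conditionally, one day at a time.
Since $\sum_iu_{i,k}^2=1$, the sums $S_{j,k}=m^{1/8}\sum_{i<D}u_{i,k}\upsilon_{i,j}$ satisfy $\EE e^{\tau S_{j,k}}\le e^{CK^2\tau^2}$.
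Chernoff's inequality and a union bound give $\max_{j,k}|S_{j,k}|\lesssim\sqrt{\log n}$.
Hence $\max_j\|F_1^\top\upsilon_j\|\lesssim m^{-1/8}\sqrt{D\log n}\le\delta D$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Lemmas \ref{model noise} and \ref{estimation noise}, $Z=\hat\Sigma-A=E+N$ is negligible.
Apply Lemma \ref{weights} to $\hat\Sigma_{1\bullet}=F_1G^\top+Z_{1\bullet}$ and to $\hat\Sigma_{\bullet1}^\top=G_1F^\top+Z_{\bullet1}^\top$.
Here $s^2\asymp nD$ and $s^2\asymp n_1D$, respectively, so \eqref{top} and \eqref{left} give $\eta/s^2\lesssim\delta\to0$ in both cases.
Thus $L$ and $R$ exist with probability tending to one, and
\begin{equation}\label{LR}
\|L-F_1^\dagger\|\lesssim\delta/\sqrt D,\qquad\|R-G_1^\dagger\|\lesssim\delta/\sqrt{n_1}.
\end{equation}
In particular, $\|R\|\lesssim n_1^{-1/2}$ and, for all conformable matrices $Y$,
\begin{equation}\label{apply}
\|LY\|\lesssim\frac{\|F_1^\top Y\|}{D}+\frac{\delta\|Y\|}{\sqrt D},\qquad
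\|RY\|\lesssim\frac{\|G_1^\top Y\|}{n_1}+\frac{\delta\|Y\|}{\sqrt{n_1}}.
\end{equation}
By \eqref{row}, this yields $\|RZ_{21}^\top\|\lesssim\delta$.
By \eqref{left}, \eqref{row}, and $F_1^\top Z_{11}=F^\top Z_{\bullet1}-f_DZ_{21}$, it also yields $\|LZ_{11}\|\lesssim\delta\sqrt{n_1}$, so that $\|LZ_{11}R^\top\|\lesssim\delta$.
Hence the inverse in \eqref{key} exists with probability tending to one and equals $I_r+O_P(\delta)$.
The product of the first two factors in \eqref{key} is therefore $f_D^\top+O_P(\delta)$, and
\begin{equation}\label{expansion}
|\tilde c_{D,j}-f_D^\top g_j-f_D^\top Lz_j|\lesssim\delta(1+\|Lz_j\|),\qquad n_1<j\le n.
\end{equation}
Finally, \eqref{col} and \eqref{apply} give $\max_j\|Lz_j\|\lesssim\delta$.
Together with \eqref{target}, this proves \eqref{rate}.
\hfill$\square$

\subsection{Proof of Proposition \ref{marginal}}

The conditioning in \eqref{subg} was used only to prove \eqref{col} for $N$.
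Thus Lemma \ref{model noise}, \eqref{LR}, and \eqref{expansion} remain valid.
By Jensen's inequality, $\EE\exp\{\sum_{i<D}\alpha_{i,j}^2/((D-1)K^2)\}\le2$.
A union bound then gives, uniformly in $j$,
$$
\|\upsilon_j\|\lesssim m^{-1/8}\sqrt{D\log n},\qquad\|\varsigma_j\|\lesssim\rho_m\sqrt{D\log n},\qquad\|z_j\|\lesssim\ell\sqrt D.
$$
Since $b_j=f_D^\top F_1^\dagger\varsigma_j$, the second assertion follows.

For $p\ge2$, martingale differences $d_i$ satisfy $\|\sum_id_i\|_{L^p}^2\le(p-1)\sum_i\|d_i\|_{L^p}^2$ (Rio, 2009).
As $\|\alpha_{i,j}\|_{L^p}\le CK\sqrt p$, we obtain $\|S_{j,k}\|_{L^p}\le CKp$, and so $\max_{j,k}|S_{j,k}|$ has $L^p$ norm at most $(rn)^{1/p}CKp$.
Taking $p=\log n$ gives $\max_j\|F_1^\top\upsilon_j\|\lesssim m^{-1/8}\sqrt D\log n\le\delta\ell D$.
With \eqref{LR} and \eqref{col} for $E$, this shows that $\|Lz_j\|\lesssim\ell$ and
$$
\|Lz_j-F_1^\dagger\varsigma_j\|\le\|L-F_1^\dagger\|\|z_j\|+\|F_1^\dagger(z_j-\varsigma_j)\|\lesssim\delta\ell,
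$$
uniformly in $j$.
Substituting into \eqref{expansion} proves the first assertion.
\hfill$\square$

\end{document}
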